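# Minimax Rates for Locating Change Points in Deep Quantile Regression under Changing Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how accurately a level shift in a conditional quantile can be dated when the quantile function is a deep network or a composition of Hölder functions and the error distribution varies over time. Let $T$ be the sample size, $r$ the estimation rate of the quantile function, $\kappa$ the size of the shift and $\gamma$ the smoothness of the error density. The minimax localization error has three phases. It has the oracle order $\kappa^{-2}$ when $\kappa\gg r$. It has order $\min\{T,\ \kappa^{-2}+Tr^2(r/\kappa)^\sigma\}$ when $r^{1+\gamma}\ll\kappa\ll r$, where $\sigma$ is explicit and equals $2+1/\gamma$ for networks. It has order $T$ when $\kappa\ll r^{1+\gamma}$. At either boundary the error can jump by a power of $T$. The bounds match up to constants for compositional classes and up to logarithms for ReLU networks. One procedure attains them without knowing the number or the sizes of the shifts. It needs neither stationarity nor moments, and it allows lagged responses as covariates. The lower bounds already hold for independent observations.

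**Keywords:** Change Point, Multiple Change Points, Deep Quantile Regression, Minimax Rate, Volatility, Phase Transition

## 1. Introduction

A risk model can appear to fail because the quantile it tracks has moved, or because the distribution around that quantile has changed shape. Only the first event is a structural break of the quantile. Change-point analysis, which goes back to Page [1], supplies a benchmark for dating such a break: a shift of size $\kappa$ in a mean can be located to within about $\kappa^{-2}$ observations [2]. We call this the oracle rate.

Quantile regression [3] has a parallel theory. Oka and Qu [4] obtained the oracle rate in linear quantile models of fixed dimension. When there are no covariates, methods based on signs remain valid under heterogeneous and heavy-tailed errors [5] [6].

Deep networks estimate compositional mean and quantile functions at nearly optimal rates [7] [8], and flexible fits have recently been used to find change points [9] [10] [11]. Kinyita, Waititu and Ngunyi [12] proposed deep quantile regression for this purpose. They state that a break of fixed size in a piecewise stationary mixing series is located with error $O_p(1)$. In discussing their simulations, they point out that a network can mistake a temporary cluster of volatility for a break, and they suggest trying other architectures.

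We ask how much of this confusion is unavoidable. Here "changing volatility" means any change in the conditional error law that preserves its $\tau$-quantile and its regularity. For level shifts, Theorem 4 gives the minimax localization error:

$$
\begin{cases}
\kappa^{-2}, & \kappa\gg r,\\
\min\{T,\ \kappa^{-2}+Tr^2(r/\kappa)^{\sigma}\}, & r^{1+\gamma}\ll\kappa\ll r,\\
T, & \kappa\ll r^{1+\gamma}.
\end{cases}
$$

Up to a logarithm, the same quantity is the shortest duration for which a new regime can be told apart from a volatility episode. The loss relative to the oracle comes from an interaction. A change in spread can be correlated with the part of the quantile function that has not been learned, and the two together imitate a shift. To our knowledge, neither these localization rates nor their discontinuities have been obtained before.

The closest theory concerns scalar functionals of a regression fitted to identically distributed data. It includes normal limits for network estimators [13] [14] and lower bounds expressed through nuisance errors [15]. Dating a break requires control of the bias on every short window, although the error law on that window may occur nowhere else in the sample.

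Several of our tools are borrowed. The weights serve the purpose of balancing weights [16] and online debiasing [17]. They are chosen by the principle of defensive forecasting [18], with the multiplicative updates of [19]. The selection of shortest significant windows follows [6]. The lower bound uses the second-moment method [20], correlated perturbations of two nuisance functions as in [21], and sawtooth networks [22]. Its compositional version uses signals related to the chirps of [23].

Section 2 contains the model, the procedure and the proofs. Section 3 illustrates the rates, and Section 4 concludes.

## 2. Methodology

### 2.1. The Change-Point Model

We observe $(X_t,Y_t)$, $1\le t\le T$, adapted to a filtration $(\mathcal G_t)$. Put $\mathcal X=[0,1]^d$. Whenever $X_t\in\mathcal X$,

$$Y_t=f(X_t)+\theta_t+\varepsilon_t. \tag{1}$$

Other observations are ignored. The unknown function $f$ belongs to a class $\mathcal F$ of measurable functions from $\mathcal X$ to $[-1,1]$.

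The levels $\theta_t\in[-1,1]$ are deterministic and piecewise constant. They change after the times $k_1<\dots<k_K$, with jump sizes $\kappa_j=|\theta_{k_j+1}-\theta_{k_j}|$. Put $k_0=\lfloor T/4\rfloor$ and $k_{K+1}=T$. We assume $k_1>k_0$ and $\theta_t=0$ for $t\le k_1$. A *regime* is one of the intervals $(k_j,k_{j+1}]$.

### 2.2. Assumptions

Fix $\tau\in(0,1)$, $\gamma>0$, constants $0<\lambda\le1\le\Lambda$, an integer $\ell\ge1$ and a known probability measure $\mu$ on $\mathcal X$. We write $\mu(g)=\int g\,d\mu$, and $\|\cdot\|$ for the norm of $L_2(\mu)$.

**Assumption 1 (Covariates).** Given $\mathcal G_{t-\ell}$, the restriction to $\mathcal X$ of the law of $X_t$ has a $\mu$-density $a_t$ with values in $[\lambda,\Lambda]$.

**Assumption 2 (Errors).** Given $\mathcal G_{t-1}$ and $X_t=x\in\mathcal X$, the error $\varepsilon_t$ has $\tau$-quantile zero and a density $p_t(\cdot\mid x)$. This density is at least $\lambda$ on $[-6,6]$ and has Hölder norm at most $\Lambda$ in $C^\gamma(\mathbb R)$.

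**Assumption 3 (Complexity).** There are $r\in(0,1]$ and $\rho>0$, with $H:=Tr^2\ge\log T$ and $\rho\ne2+1/\gamma$, such that the following holds. For each $j\ge0$, the class $\mathcal F$ has a supremum-norm $2^{-j}r$-net $\mathcal N_j$ of $[-1,1]$-valued functions with $\log|\mathcal N_j|\le H_j:=2^{\rho j}H$.

Subject to these bounds, $a_t$ and $p_t$ may depend arbitrarily on $t$, on $x$ and on the past. For example, let $X_t=(Y_{t-1},\dots,Y_{t-d})$, let (1) hold everywhere with $f$ bounded, and let $\varepsilon_t$ be a volatility times an independent Student innovation centred at its $\tau$-quantile. If the volatility is any function of time and the past with values in a fixed compact subset of $(0,\infty)$, then Assumptions 1 and 2 hold with $\ell=d+1$ and $\mu$ uniform.

Define

$$\sigma_0=2+1/\gamma,\qquad \sigma=\max(\sigma_0,\rho),\qquad \alpha=\frac{\gamma}{1+\gamma},$$

and note that $\alpha/(1+\alpha)=1/\sigma_0$. Throughout, $T$ is sufficiently large. The constants $c,C>0$ depend only on $\tau,\gamma,\lambda,\Lambda,\ell,\rho$ and the fixed parameters of the class.

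Assumption 2 is preserved by mixtures, so it also holds given $\mathcal G_{t-\ell}$ and $X_t$. Keeping every $\ell$-th observation therefore reduces the problem to $\ell=1$ and changes only constants. From now on $\ell=1$, and $E_t=E[\,\cdot\mid\mathcal G_{t-1}]$.

### 2.3. Deep Neural Networks and Compositions

Our upper bounds apply to every class satisfying Assumption 3. We prove that they are sharp for the following two.

**Networks.** Let $d\ge2$. The class consists of ReLU networks with at most $L$ hidden layers and at most $S$ nonzero parameters, all in $[-1,1]$, with output clipped to $[-1,1]$. We take $L=\lceil C\log T\rceil$ and $C\log T\le S\le T/\log^3T$, with $C$ large. By [7, Lemma 5], the supremum-norm $\delta$-entropy is $O(S\{L\log S+\log(1/\delta)\})$. Hence Assumption 3 holds with

$$r=C\sqrt{S/T}\,\log T,\qquad\rho=1.$$

**Compositions.** Let $3\le\beta\le d$ and $0<\beta'\le1$. The class consists of the functions $g\circ h$, where $\|h\|_{C^\beta(\mathcal X)}\le1$ and $g:[-1,1]\to[-1,1]$ satisfies $|g(u)-g(v)|\le|u-v|^{\beta'}$. A $C^\beta$ ball in dimension $d$ has $\delta$-entropy $O(\delta^{-d/\beta})$ [24, Theorem 2.7.1]. Approximating $g$ to accuracy $\delta$ and $h$ to accuracy $\delta^{1/\beta'}$ gives Assumption 3 with

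$$r=CT^{-1/(2+\rho)},\qquad\rho=d/(\beta\beta'),$$

provided that $\rho\ne\sigma_0$, which we assume.

### 2.4. Estimation of the Quantile Level

#### 2.4.1. The Preliminary Estimator

For a function $u$, put

$$\psi_t(u)=\big(\tau-\mathbb I\{Y_t\le u(X_t)\}\big)\,\mathbb I\{X_t\in\mathcal X\}.$$

Suppose that $u$ and a bounded function $g$ are determined by $\mathcal G_{t-1}$, and that $\Delta=f+\theta_t-u$ satisfies $|\Delta|\le6$. Integrating the error density from $-\Delta(x)$ to $0$ gives

$$E_t[g(X_t)\psi_t(u)]=\mu(g\bar D_t\Delta)=\mu(gD_t\Delta)+O\big(\|g\|_\infty\|\Delta\|^{1+\min(\gamma,1)}\big). \tag{2}$$

Here $D_t(x)=a_t(x)p_t(-\Delta(x)\mid x)$, and $\bar D_t(x)$ is $a_t(x)$ times the average of $p_t(\cdot\mid x)$ between $-\Delta(x)$ and $0$. Both take values in $[\lambda^2,\Lambda^2]$.

**Lemma 1.** *Let $G_t$ be adapted with $|G_t|\le1/2$, and let $W=\prod_t(1+G_t)$. With probability at least $1-\exp(-y)$,*

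$$\sum_t\big(E_tG_t-2E_tG_t^2\big)\le\log W+y.$$

*Proof.* Since $(1+G)^{-1}\le1-G+2G^2$, we have $E_t(1+G_t)^{-1}\le\exp(-E_tG_t+2E_tG_t^2)$. Thus $W^{-1}\exp\sum_t(E_tG_t-2E_tG_t^2)$ has mean at most one. Apply Markov's inequality. ∎

**Lemma 2.** *There is an estimator $\hat f:\mathcal X\to[-1,1]$, based on the first $k_0$ observations, such that $\|\hat f-f\|\le Cr$ with probability at least $1-1/T$.*

*Proof.* Let $\eta=\lambda^2/(16\Lambda)$. Give each $v\in\mathcal N_0$ initial weight one. At time $t$, let $\hat f_t$ be the weighted mean of $\mathcal N_0$. Then multiply the weight of $v$ by $1+G_t^v$, where

$$G_t^v=\eta\,(v-\hat f_t)(X_t)\,\psi_t(\hat f_t).$$

The total weight never changes, so every weight is at most $\exp(H)$.

Take $v$ with $\|v-f\|_\infty\le r$. By (2),

$$E_tG_t^v\ge\eta\big(\tfrac12\lambda^2\|f-\hat f_t\|^2-Cr^2\big),\qquad E_t(G_t^v)^2\le2\eta^2\Lambda\big(\|f-\hat f_t\|^2+r^2\big).$$

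Lemma 1 with $y=\log T$ gives $\sum_{t\le k_0}\|f-\hat f_t\|^2\le CH$. Let $\hat f$ be the average of $\hat f_1,\dots,\hat f_{k_0}$. ∎

#### 2.4.2. Balancing Weights

By (2), the signs measure $\Delta$ through the unknown factor $D_t$. This factor cannot be estimated, because it can change at every step. The next lemma cancels it on average without estimating it.

**Lemma 3.** *Let $u:\mathcal X\to[-4,4]$. Consider a finite list of bounded functions $g_i$, intervals $I_i\subset(k_0,T]$ and positive numbers $\pi_i$ summing to one. Suppose that $u$ and the list are determined by the first $k_0$ observations. There are functions $w_t:\mathcal X\to\{\pm\lambda^{-2}\}$, computed from the data before time $t$, such that with probability at least $1-2T^{-2}$, for all $i$,*

$$\sum_{t\in I_i}\mu\big(g_i(1-w_tD_t)\big)\le2\log(T^2/\pi_i)+C|I_i|\,\mu(|g_i|^{1+\alpha}). \tag{3}$$

*Proof.* Let $\varphi$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of all integer orders in $[1,\gamma)$. For real $q\ne0$ put

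$$b=|q|^{1/(1+\gamma)},\qquad \Gamma_t(q)=\frac qb\,\varphi\Big(\frac{Y_t-u(X_t)}b\Big),$$

and put $\Gamma_t(0)=0$. This bandwidth satisfies $|q|/b=b^\gamma=|q|^\alpha$. Hence $|\Gamma_t(q)|\le C|q|^\alpha$. Given the past and $X_t=x$, the mean of $\Gamma_t(q)$ is $q\,p_t(-\Delta(x)\mid x)+O(|q|^{1+\alpha})$, and its second moment is $O(|q|^{1+\alpha})$.

Let $\bar g_i=g_i\mathbb I\{|g_i|\le c\}$, extended by zero outside $\mathcal X$, and let $e_i=\mu(|\bar g_i|^{1+\alpha})$. For $t\in I_i$ define

$$G_t^i=\mu(\bar g_i)-w_t(X_t)\Gamma_t(\bar g_i(X_t))-C_0e_i,$$

and let $G_t^i=0$ otherwise. Choose $C_0$ large and then $c$ small. For any predictable weights of modulus $\lambda^{-2}$, we then have $|G_t^i|\le1/2$ and, for $t\in I_i$,

$$-2C_0e_i\le E_tG_t^i-\mu\big(\bar g_i(1-w_tD_t)\big)\le0,\qquad E_t(G_t^i)^2\le Ce_i. \tag{4}$$

Put $W_t^i=\prod_{s\le t}(1+G_s^i)$ and define recursively

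$$Q_t=\sum_{i:\,t\in I_i}\pi_iW_{t-1}^i\bar g_i,\qquad w_t=\lambda^{-2}\operatorname{sign}Q_t,$$

with $\operatorname{sign}0=1$. Since $D_t\ge\lambda^2$,

$$\sum_i\pi_iW_{t-1}^iE_tG_t^i\le\mu\big(Q_t-\lambda^{-2}|Q_t|D_t\big)\le0.$$

So $\sum_i\pi_iW_t^i$ is a positive supermartingale starting at one. With probability at least $1-T^{-2}$, it follows that $W_T^i\le T^2/\pi_i$ for all $i$.

Apply Lemma 1 to each $i$ with $y=\log(T^2/\pi_i)$ and use (4). This proves (3) for $\bar g_i$. Finally, $|g_i-\bar g_i|\le c^{-\alpha}|g_i|^{1+\alpha}$ and $|1-w_tD_t|\le C$. ∎

#### 2.4.3. Simultaneous Estimation on All Windows

Put $\vartheta_t=\theta_t+\mu(f-\hat f)\in[-3,3]$. This sequence has the same jumps as $\theta_t$. Let $J_T=\lceil\log_2T\rceil$, and let $\mathcal Z$ consist of the multiples of $2^{-J_T}$ in $[-3,3]$. Define

$$\mathcal D_0=\{v-\hat f:v\in\mathcal N_0\}\cup\{r\},\qquad\mathcal D_j=\mathcal N_j-\mathcal N_{j-1}\quad(1\le j\le J_T),$$

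where $r$ stands for a constant function.

For each $z\in\mathcal Z$, apply Lemma 3 with $u=\hat f+z$. The list contains, for every interval $I\subset(k_0,T]$, every $j\le J_T$ and every $h\in\mathcal D_j$, the two functions

$$\pm(H_j/|I|)^{1/(1+\alpha)}\,h/(2^{-j}r).$$

Each $j$ receives total mass $1/(J_T+1)$, spread uniformly. Then $\log(T^2/\pi_i)\le CH_j$ for the entries with index $j$. Call the resulting weights $w_t^z$, and define the plain and balanced scores

$$U_t^0(z)=\psi_t(\hat f+z),\qquad U_t^1(z)=w_t^z(X_t)\,U_t^0(z).$$

Write $\operatorname{av}_I$ for the average over $t\in I$, and put

$$B(m)=r^{1+\gamma}+r\min(1,H/m)^{1/\sigma}.$$

**Lemma 4.** *On an event $\mathcal E$ of probability at least $1-C/T$, the following bounds hold for every $z\in\mathcal Z$ and every interval $I$ inside a regime. Write $m=|I|$, and let $\vartheta$ be the value of $\vartheta_t$ on $I$.*

*(a) $|\operatorname{av}_I(U_t^i(z)-E_tU_t^i(z))|\le C\sqrt{\log T/m}$ for $i=0,1$.*

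*(b) For $t\in I$, $E_tU_t^0(z)=d_t(\vartheta-z)+O(r)$ with $d_t\in[\lambda^2,\Lambda^2]$.*

*(c) If $m\ge H$ and $|\vartheta-z|\le C'r$, then $|\operatorname{av}_IE_tU_t^1(z)-(\vartheta-z)|\le C''B(m)$, where $C''$ depends on $C'$.*

*Proof.* Part (a) follows from Azuma's inequality and a union bound over $O(T^3)$ pairs $(I,z)$. Let $\mathcal E$ be the event on which (a), Lemma 2 and all $O(T)$ applications of Lemma 3 hold.

With $\Delta=f+\theta_t-\hat f-z$, we have $\mu(\Delta)=\vartheta-z$ and $\|\Delta-\mu(\Delta)\|\le Cr$. Part (b) follows from the first equality in (2).

For (c), let $h\in\mathcal D_j$ satisfy $\|h\|\le C2^{-j}r$. The right side of (3) is then at most $CH_j$. Rescaling gives

$$\big|\operatorname{av}_I\mu\big(h(1-w_t^zD_t)\big)\big|\le C2^{-j}r\,(H_j/m)^{1/\sigma_0}. \tag{5}$$

Let $v_j\in\mathcal N_j$ be nearest to $f$. For $J\le J_T$,

$$\Delta=(\theta_t-z)+(v_0-\hat f)+\sum_{j=1}^J(v_j-v_{j-1})+(f-v_J).$$

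On $I$, the first term is a fixed bounded multiple of the constant $r$. The last is at most $2^{-J}r$ in absolute value. Applying (5) to all terms but the last gives

$$\big|\operatorname{av}_I\mu\big(\Delta(1-w_t^zD_t)\big)\big|\le Cr\Big\{2^{-J}+(H/m)^{1/\sigma_0}\sum_{j=0}^J2^{j(\rho/\sigma_0-1)}\Big\}.$$

If $\rho<\sigma_0$, take $J=J_T$. If $\rho>\sigma_0$, take the largest $J$ with $H_J\le m$. In both cases the bound is at most $Cr(H/m)^{1/\sigma}$.

The remainder in (2) is $O(r^{1+\gamma}+r^2)$. This is $O(B(m))$, because $H/m\ge r^2$ and $\sigma>2$. ∎

For an interval $I\subset(k_0,T]$ of length $m$, let $\tilde z_I$ minimize $|\operatorname{av}_IU_t^0(z)|$ over $\mathcal Z$. Define

$$\hat z_I=\begin{cases}\tilde z_I+\operatorname{av}_IU_t^1(\tilde z_I),&m\ge\max(H,\,r^{-2}\log T),\\ \tilde z_I,&\text{otherwise.}\end{cases}$$

**Proposition 1.** *On $\mathcal E$, every interval $I$ of length $m$ inside a regime satisfies*

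$$|\hat z_I-\vartheta|\le\omega(m):=C\big\{\sqrt{\log T/m}+B(m)\big\}.$$

*Proof.* Compare $\tilde z_I$ with the grid point nearest to $\vartheta$. Parts (a) and (b) of Lemma 4 give $|\tilde z_I-\vartheta|\le C(r+\sqrt{\log T/m})$. This proves the claim if $m<H$ or $m<r^{-2}\log T$. Otherwise $|\tilde z_I-\vartheta|\le Cr$, and parts (a) and (c) apply at $z=\tilde z_I$. ∎

### 2.5. Change-Point Detection

A window *contains* the change point $k_j$ if it contains both $k_j$ and $k_j+1$. Let $C_1$ be a large constant.

**Stage 1.** Call a window of length $2m$ in $(k_0,T]$ *significant* if its halves $I,I'$ satisfy $|\hat z_I-\hat z_{I'}|>2\omega(m)$. Select a shortest significant window, discard all windows that meet it, and repeat. Denote the selected windows, in time order, by $\mathcal W_1,\dots,\mathcal W_{\hat K}$.

**Stage 2.** The selected windows leave gaps in $(k_0,T]$. Let $\hat z_-$ and $\hat z_+$ be the level estimates on the gaps to the left and right of $\mathcal W_j$. Choose $z\in\mathcal Z$ with smallest denominator in the middle third of the segment between them. Put $i=0$ if $|\hat z_+-\hat z_-|\ge C_1r/2$, and $i=1$ otherwise. Set

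$$\hat k_j\in\arg\max_{k\in\mathcal W_j}\ \operatorname{sign}(\hat z_+-\hat z_-)\sum_{t\in\mathcal W_j,\ t>k}U_t^i(z). \tag{6}$$

If one of these quantities is undefined, $\hat k_j$ is chosen arbitrarily.

### 2.6. Asymptotic Properties of the Estimator

Let $C_2$ be sufficiently large in terms of $C_1$, and put

$$R(\kappa)=Tr^2(r/\kappa)^\sigma\,\mathbb I\{\kappa\le C_1r\},\qquad m_j=\big\lceil C_2\{\kappa_j^{-2}\log T+R(\kappa_j)\}\big\rceil.$$

**Assumption 4 (Size and spacing).** For $1\le j\le K$, we have $\kappa_j\ge C_2r^{1+\gamma}$ and $\min(k_j-k_{j-1},\,k_{j+1}-k_j)\ge5m_j$.

#### 2.6.1. Consistency

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-C/T$, every selected window contains a change point. If Assumption 4 also holds, then on the same event $\hat K=K$, and each $\mathcal W_j$ contains $k_j$ and has length at most $2m_j$.*

*Proof.* Work on $\mathcal E$. By Proposition 1, a window inside a regime is not significant. This is the first claim.

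Under Assumption 4,

$$\omega(m_j)\le\kappa_j/24. \tag{7}$$

Indeed, $\sqrt{\log T/m_j}\le C_2^{-1/2}\kappa_j$. If $\kappa_j>C_1r$, then $B(m_j)\le2\kappa_j/C_1$. Otherwise $B(m_j)\le(C_2^{-1}+C_2^{-1/\sigma})\kappa_j$.

Hence $(k_j-m_j,k_j+m_j]$ is significant, so it meets a selected window of length at most $2m_j$. That window lies in $(k_j-3m_j,k_j+3m_j]$ and contains a change point, which can only be $k_j$. The selected windows are disjoint and each contains a change point, so there are no others. ∎

#### 2.6.2. Rate of Convergence

**Theorem 2.** *Under Assumptions 1–4, for each $j$ and every $y\ge1$,*

$$P\big(|\hat k_j-k_j|\ge y\kappa_j^{-2}+C_2R(\kappa_j)\big)\le C/y+C/T.$$

*Proof.* Write $k=k_j$ and $\kappa=\kappa_j$. We treat an upward jump, with levels $\vartheta_-<\vartheta_+$. The downward case is symmetric.

On $\mathcal E$, both gaps next to $\mathcal W_j$ lie inside regimes and have length at least $m_j$. By (7), $|\hat z_\pm-\vartheta_\pm|\le\kappa/24$. The sign in (6) is therefore correct, and

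$$\vartheta_-+\kappa/4\le z\le\vartheta_+-\kappa/4.$$

The middle third has length at least $\kappa/4$, so $z$ is a multiple of the unique power of two in $(\kappa/8,\kappa/4]$. Thus $z$ belongs to a set of at most nine points determined by the first $k_0$ observations.

Consider intervals $I=(k,k+n]$ and $I=(k-n,k]$ within the two adjacent regimes. We claim that, for $n\ge C_2R(\kappa)$, the drift $\operatorname{av}_IE_tU_t^i(z)$ is at least $\lambda^2\kappa/8$ on the right of $k$ and at most $-\lambda^2\kappa/8$ on the left.

- If $i=0$, then $\kappa\ge C_1r/3$. The claim follows from Lemma 4(b), since $C_1$ is large.
- If $i=1$, then $\kappa\le C_1r$. Hence $n\ge H$ and $B(n)\le(C_2^{-1}+C_2^{-1/\sigma})\kappa$. The claim follows from Lemma 4(c) with $C'=C_1$, since $C_2$ is large.

Now fix one of the at most eighteen candidate pairs $(z,i)$. The variables $U_t^i(z)-E_tU_t^i(z)$, $t>k_0$, are bounded martingale differences. Let $n_l=2^ly\kappa^{-2}$. By Doob's inequality, the probability that their sum over one of the intervals above, with $n_l\le n<2n_l$, exceeds $\lambda^2\kappa n/16$ in absolute value is at most

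$$\frac{Cn_l}{(\kappa n_l)^2}=\frac{C}{2^ly}.$$

For intervals ending at $k$, this uses that the sum is a difference of two partial sums with a common starting point.

Sum over $l\ge0$ and over the candidates. Outside an event of probability $C/y+C/T$, the criterion (6) is strictly larger at $k$ than at every point at distance at least $y\kappa^{-2}+C_2R(\kappa)$ from $k$. ∎

In particular, if $r\to0$, well-separated shifts of fixed size are located with error $O_p(1)$, without stationarity.

#### 2.6.3. Lower Bounds

From here on, $\lambda$ is sufficiently small and $\Lambda$ sufficiently large in terms of $\tau$ and $\gamma$. We first isolate the property of deep classes that the lower bound uses. Let $\xi$ be uniform on $[-1,1]$.

**Definition 1.** A class $\mathcal F$ containing zero is *$(\delta,s)$-scrambled* under $\mu$ if there are $M\ge s$ disjoint cells of mass $1/M$ and a random function $V$, drawn from a finite set, with the following properties.

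1. For every realization, $\delta V\in\mathcal F$. Moreover, if $X\sim\mu$ is conditioned on any cell, then $V(X)$ has the law of $\xi$.
2. Let $V'$ be an independent copy. Let $N$ count the cells on which $V(X)$ and $V'(X)$, as functions of $X$, are not independent. Then $E\exp(sN/M)\le1.01$.

**Lemma 5.** *For all sufficiently small $\delta$, the network class is $(\delta,\lfloor S/6\rfloor)$-scrambled under the uniform law. The compositional class is $(\delta,c\delta^{-\rho})$-scrambled under the uniform law on a set of volume at least $1/2$.*

*Proof.* Let $\operatorname{tent}(u)=2u_+-4(u-\frac12)_+$ on $[0,1]$, and let $\operatorname{tri}(u)=2\operatorname{tent}(u\bmod1)-1$. The function $\operatorname{tri}$ is 4-Lipschitz and maps a uniform phase to the law of $\xi$. In both constructions $V=\operatorname{tri}\circ\Phi$.

We use the following fact, which is checked by computing Fourier coefficients. If $u$ is uniform on a unit cube and $n,n'$ are linearly independent integer vectors, then $\langle n,u\rangle$ and $\langle n',u\rangle$ are independent and uniform modulo one.

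*Networks.* Let $M=\lfloor S/6\rfloor$, and draw $n_1,\dots,n_M$ independently and uniformly from $\{1,\dots,T^2\}$. With $n_0=0$, put

$$\Phi(x)=x_2+\sum_{i=1}^MM(n_i-n_{i-1})\Big(x_1-\frac{i-1}M\Big)_+.$$

On the cell where $x_1=(i-1+u)/M$ with $0\le u<1$, we have $\Phi\equiv n_iu+x_2$ modulo one. Thus $N\le\#\{i:n_i=n_i'\}$, and $E\exp(N)\le\exp(2M/T^2)\le1.01$.

Choose an integer $l=O(\log T)$ with $2^l\ge MT^2+1$. One hidden layer computes $2^{-l}\Phi\in[0,1]$ with $3M+O(1)$ parameters in $[-1,1]$. Applying the tent map $l+1$ times gives $\operatorname{tent}(\Phi\bmod1)$. Each application needs $O(1)$ layers and parameters, the coefficients 2 and 4 being obtained by duplicating units. Hence $\delta V\in\mathcal F$.

*Compositions.* Fix a large integer $b$ and put $A=\lfloor b^{7/4}\rfloor$. Let $w=b^{-J}$, with $J$ chosen below. For $0\le l\le J$, partition $\mathcal X$ into level-$l$ cubes of side $b^lw$.

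For each cube $Q$ of level $l\ge1$, with lower corner $x_Q$, take a smooth cutoff $\chi_Q$ supported in $Q$. It equals one at distance at least $\epsilon_l=b^{23l/24}w$ from $\partial Q$, and its derivatives of order $i$ are $O(\epsilon_l^{-i})$. Draw independent labels $n_Q$ uniformly from $\{0\}\times\{0,\dots,A-1\}^{d-1}$, and put

$$\Phi(x)=\frac{x_1}w+\sum_{l=1}^J\ \sum_{Q\text{ of level }l}\chi_Q(x)\,A^{l-1}\frac{\langle n_Q,x-x_Q\rangle}w.$$

The terms of a given level have disjoint supports. Their sum has $C^\beta$ norm at most

$$CA^lb^l\epsilon_l^{-\beta}\le Cw^{-\beta}b^{l(11/4-23\beta/24)}.$$

The exponent is negative for $\beta\ge3$, so $\|\Phi\|_{C^\beta}\le C_3w^{-\beta}$.

Take $h=w^\beta\Phi/C_3$ and $g(u)=\delta\operatorname{tri}(C_3w^{-\beta}u)$. Then $\delta V=g\circ h$ belongs to $\mathcal F$ if $4\delta(C_3w^{-\beta})^{\beta'}\le1$. Choose the largest $J$ for which this holds, so that $w^{-d}\asymp\delta^{-\rho}$.

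The cells are those level-0 cubes on which the cutoffs of all ancestors equal one. The other level-0 cubes have total volume at most $2d\sum_{l\ge1}(b^{-l/24}+b^{-l})\le1/2$, for large $b$. Let $\mu$ be uniform on the union of the cells. Then $M\asymp\delta^{-\rho}$.

In rescaled coordinates $u$ on a cell with ancestors $Q_1,\dots,Q_J$, we have $\Phi\equiv\langle n,u\rangle$ modulo one, where

$$n=(1,0,\dots,0)+\sum_lA^{l-1}n_{Q_l}.$$

Distinct vectors of this form are linearly independent. So a cell contributes to $N$ only if the two draws agree on the labels of all its ancestors.

Let $N_l$ count the level-0 cubes in a level-$l$ cube whose ancestors' labels agree at levels $1,\dots,l$. Put $y_l=E\exp(cN_l)-1$, with $N_0=1$. By independence,

$$y_l=A^{-(d-1)}\big\{(1+y_{l-1})^{b^d}-1\big\}.$$

Since $d\ge3$, we have $A^{-(d-1)}b^d\le1/4$ for large $b$. Choose $c\le1$ so that $y_0\le\min(b^{-d},0.01)$. The inequality $(1+y)^n-1\le2ny$, valid for $ny\le1$, gives $y_l\le y_{l-1}/2$ by induction. Hence Definition 1 holds with $s=cM$. ∎

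The next lemma hides a shift in the shape of the errors. Call a distribution function *admissible* if it satisfies the conditions on the error law in Assumption 2.

**Lemma 6.** *Let $0<\delta\le c$ and $|\theta|\le c\delta$. There are distribution functions $P$ and $F_v$, $|v|\le1$, such that $P$ and every $F_v(\cdot+\delta v+\theta)$ are admissible, $EF_\xi=P$, and*

$$\chi^2(F_v\,\|\,P)\le C\delta^2+C(|\theta|/\delta)^{\sigma_0}\,\mathbb I\{|\theta|>\delta^{1+\gamma}\}. \tag{8}$$

*Proof.* Fix a distribution function $G$ with $G(0)=\tau$ whose density is positive, is smooth with bounded derivatives, and equals a constant $c_0$ on $[-8,8]$. Let $\zeta$ be a smooth function supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$.

*Case 1: $|\theta|>\delta^{1+\gamma}$.* Put $a=3\theta/\delta$ and $b=4(|\theta|/\delta)^{1/\gamma}\in[4\delta,1]$. Take $P=G$ and

$$F_v(y)=G(y)-c_0(\delta v+\theta)(1-av)\,\zeta(y)-c_0av\,y\,\zeta(y/b).$$

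At $y=\delta v+\theta$ both cutoffs equal one, so $F_v(y)=\tau$. Moreover $E\xi=0$ and

$$E(\delta\xi+\theta)(1-a\xi)=\theta-a\delta/3=0,$$

so $EF_\xi=G$. The difference $F_v'-G'$ has supremum norm $O(\delta+|a|)$, Hölder norm $O(\delta+|a|b^{-\gamma})=O(1)$, and squared $L_2$ norm $O(\delta^2+a^2b)$.

*Case 2: $|\theta|\le\delta^{1+\gamma}$.* Let $\eta$ be a fixed smooth function supported in $[\frac12,1]$ with $E\eta(\xi)=1$. Put

$$P(y)=G(y)-c_0\theta\,\eta\Big(\frac{y-\theta}\delta\Big),\qquad F_v(y)=P(y)-\{P(\delta v+\theta)-\tau\}\,\zeta(y).$$

Then $P(0)=\tau$ and $F_v(\delta v+\theta)=\tau$. Also

$$EP(\delta\xi+\theta)-\tau=c_0\theta-c_0\theta E\eta(\xi)=0,$$

so $EF_\xi=P$. The difference $P'-G'$ has supremum norm $O(|\theta|/\delta)$ and Hölder norm $O(|\theta|\delta^{-1-\gamma})=O(1)$. The difference $F_v'-P'$ has Hölder norm $O(\delta)$.

In both cases the perturbations are supported in $[-1,1]$. For small $c$, all the densities are therefore positive, and at least $c_0/2$ on $[-8,8]$. Admissibility and (8) follow. ∎

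In Case 1 the density at the quantile is $c_0(1-av)$. Thus the local spread of the errors is correlated with the value $\delta v$ of the quantile function.

Put $r_-=r$ for compositions and $r_-=\sqrt{S/T}$ for networks. For a small constant $c$ and $0<\kappa\le c$, define

$$m_-(\kappa)=\begin{cases}T,&\kappa\le cr_-^{1+\gamma},\\ c\big\{\kappa^{-2}+Tr_-^2(r_-/\kappa)^\sigma\,\mathbb I\{\kappa\le cr_-\}\big\},&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Let $\mathcal F$ be either class of Section 2.3. Let $|\theta|=\kappa\le c$, and let $I\subset(k_0,T]$ be an interval of length at most $m_-(\kappa)$. There are*

- *a model with $f=0$ and $\theta_t\equiv0$, and*
- *a finite mixture of models with $f\in\mathcal F$ and $\theta_t=\theta\,\mathbb I\{t\in I\}$,*

*whose laws are within $0.05$ in total variation. All these models satisfy Assumption 2, have independent observations, and share one covariate law $\mu$. It is uniform on $\mathcal X$ for networks, and uniform on a set of volume at least $1/2$ for compositions.*

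*Proof.* Write $m=|I|$. First suppose that $\mathcal F$ is $(\delta,s)$-scrambled, that Lemma 6 applies to $(\delta,\theta)$, and that

$$T\delta^2+m(\kappa/\delta)^{\sigma_0}\,\mathbb I\{\kappa>\delta^{1+\gamma}\}\le c's \tag{9}$$

for a small constant $c'$. Take $(P_t,F_{t,v})$ from Lemma 6, with shift $\theta$ for $t\in I$ and shift zero otherwise.

Under $\mathbb P_0$, let the observations be independent with laws $\mu\otimes P_t$. Under $\mathbb P_V$, let them be independent with $X_t\sim\mu$ and $Y_t\mid X_t\sim F_{t,V(X_t)}$. The latter is model (1) with $f=\delta V$ and the required levels.

Put $L_t(v,y)=F_{t,v}'(y)/P_t'(y)-1$. Then $\int L_t(v,y)\,dP_t(y)=0$ for each $v$, and $EL_t(\xi,y)=0$ for each $y$. Let $q_t$ be the bound (8) at time $t$, so that $\sum_tq_t\le s$ by (9). The mixture $\bar{\mathbb P}=E\,\mathbb P_V$ satisfies

$$1+\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)=E_{V,V'}\prod_t\Big\{1+\iint L_t(V(x),y)\,L_t(V'(x),y)\,d\mu(x)\,dP_t(y)\Big\}.$$

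A cell on which $V(X)$ and $V'(X)$ are independent contributes zero to the double integral. Any other cell contributes at most $q_t/M$, by the Cauchy–Schwarz inequality. Each factor is nonnegative, being the mean of a product of likelihood ratios. Therefore

$$1+\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le E\exp(sN/M)\le1.01,$$

and the total variation distance is at most $\frac12\sqrt{0.01}=0.05$.

It remains to choose $\delta$. For $\delta\le r_-$, Lemma 5 provides $s\ge cTr_-^2$. So $T\delta^2\le c's/2$ whenever $\delta\le c_1r_-$, with $c_1$ small. There are three choices.

- Take $\delta=c_1r_-$. If $\kappa\le\delta^{1+\gamma}$, then (9) holds for every $m\le T$.
- Take $\delta=c_1r_-$ again. If $\kappa\le cr_-$, then (9) holds for $m\le cTr_-^2(r_-/\kappa)^{\sigma_0}$.
- For compositions with $\kappa\le cr$, take $\delta=C\kappa\le c_1r$. Then $s\asymp\kappa^{-\rho}\asymp Tr^2(r/\kappa)^\rho$, and (9) holds for $m\le cTr^2(r/\kappa)^\rho$.

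Finally, suppose that $m\le c\kappa^{-2}$. Take $f=0$ in both models, and replace the response law $G$ by $G-c_0\theta\zeta$ on $I$. This law has $\tau$-quantile $\theta$ and $\chi^2$ divergence $O(\kappa^2)$ from $G$, which gives the same conclusion. After decreasing $c$, these cases cover all $m\le m_-(\kappa)$. ∎

Theorem 3 shows that a regime shorter than $m_-(\kappa)$ cannot be detected reliably. Thus Assumption 4 cannot be weakened by more than constants and logarithms.

The theorem also gives the converse confusion. Apply it with $-\theta$, and then add $\theta$ to $Y_t$ for $t\in I$ under both laws. The mixture now has a volatility episode and no break, while the single model has a true shift on $I$. The two error probabilities of any test between them sum to at least $0.95$.

#### 2.6.4. The Minimax Rate

Consider all models satisfying Assumptions 1 and 2 with $f\in\mathcal F$ and one change point $k_1\in[T/3,2T/3]$ of size $\kappa$. Let $\mathcal M(\kappa)$ be the least integer $m$ with the following property: for every $\mu$, some estimator $\hat k$ satisfies $P(|\hat k-k_1|<m)\ge3/4$ in all these models. The estimator is allowed to know $\kappa$.

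**Theorem 4.** *For the compositional class and $C\sqrt{\log T/T}\le\kappa\le c$,*

$$\mathcal M(\kappa)\asymp\begin{cases}\kappa^{-2},&\kappa\ge Cr,\\ \min\{T,\ \kappa^{-2}+Tr^2(r/\kappa)^\sigma\},&Cr^{1+\gamma}\le\kappa\le cr,\\ T,&\kappa\le cr^{1+\gamma}.\end{cases}$$

*For the network class, with $\sigma=2+1/\gamma$, the upper bounds hold with $r=C\sqrt{S/T}\log T$ and the lower bounds hold with $r=\sqrt{S/T}$. The procedure of Section 2.5 attains the upper bounds without knowing $\kappa$.*

*Proof.* For the upper bounds, note that the spacing is at least $T/12$. If $\kappa\ge C_2r^{1+\gamma}$ and $5m_1\le T/12$, apply Theorem 2 with a large constant $y$. If $5m_1>T/12$, the lower restriction on $\kappa$ forces $R(\kappa)\ge cT$, and the trivial bound $T$ suffices. That bound also covers the third case.

For the lower bounds, let $k=\lceil T/3\rceil$ and $m=\lfloor\min\{m_-(\kappa),T/4\}\rfloor$. Apply Theorem 3 to $I=(k,k+m]$ with $\theta=\kappa$. Then add $\kappa$ to $Y_t$ for all $t>k+m$ under both laws, which leaves their distance unchanged.

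The mixture now has its only change point at $k$, and the single model has its only change point at $k+m$. Under one of the two laws, any estimator errs by at least $m/2$ with probability at least $0.475$. Hence $\mathcal M(\kappa)\ge\max(1,m/2)$. ∎

## 3. Illustrative Results

Table 1 evaluates Theorem 4 for Lipschitz error densities ($\gamma=1$) and two classes with $r\approx T^{-1/6}$. The entries are computed from the theorem, with logarithms suppressed. They are not simulation results.

**Table 1.** Order of the minimax localization error.

| Shift $\kappa$ | Oracle rate | Networks, $S=T^{2/3}$ | Compositions, $d=12$, $\beta=3$, $\beta'=1$ |
|---|---|---|---|
| just above $T^{-1/6}$ | $T^{1/3}$ | $T^{1/3}$ | $T^{1/3}$ |
| just below $T^{-1/6}$ | $T^{1/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| $T^{-1/5}$ | $T^{2/5}$ | $T^{23/30}$ | $T^{4/5}$ |
| $T^{-1/4}$ | $T^{1/2}$ | $T^{11/12}$ | $T$ |
| $T^{-1/3}$ | $T^{2/3}$ | $T$ | $T$ |

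The first discontinuity occurs whenever $r\gg T^{-1/4}$. As $\kappa$ falls through the scale $r$, the error rises from $r^{-2}$ to $Tr^2$.

A second discontinuity occurs when $\gamma\sigma<2$ and $r^{1+\gamma}\gg\sqrt{\log T/T}$. As $\kappa$ falls through the scale $r^{1+\gamma}$, the error rises from $r^{-2-2\gamma}+Tr^{2-\gamma\sigma}$ to $T$. For networks, the condition $\gamma\sigma<2$ means $\gamma<1/2$.

Both discontinuities require the distribution to vary over time. If the pairs $(X_t,\varepsilon_t)$ are independent and identically distributed with $X_t\in\mathcal X$, then $P(Y_t\le0)$ jumps by at least $\lambda\kappa$ at the break. The problem reduces to a change in a Bernoulli mean, and the oracle rate holds however complex $f$ is.

## 4. Conclusion

We have determined the minimax error for dating a level shift in deep quantile regression under changing volatility. Above the estimation rate of the quantile function, volatility costs at most a constant factor. Below that rate it can cost a power of the sample size, and no choice of architecture removes this cost. Sequentially balanced signs attain the optimal rates, recover the number of sufficiently separated breaks, and with high probability report no false break.

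The results have limits. They concern level shifts after an initial break-free period, whereas [12] allows all network parameters to change. The density bounds exclude unbounded volatility. The procedure uses the constants in Assumptions 1–3 and sums over exponentially large nets, so attaining the same rates in polynomial time remains open.
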